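\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Strong approximation for Wigner matrices]{Strong approximation and moderate deviations for eigenvalues of sub-Gaussian Wigner matrices}
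\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:} We prove a strong approximation of Koml\'os--Major--Tusn\'ady type for the eigenvalue counting function of real, complex and quaternion Wigner matrices whose entries have independent sub-Gaussian components. On one probability space, for every dimension, every energy and every $t\ge1$, the centered counting function is within $O(t)$ of a log-correlated Gaussian field smoothed over $t$ level spacings, outside an event of probability $O(e^{-t^2})$. No moments beyond the second have to match, and for identically distributed entries the tail assumption is necessary. As a consequence, the counting function and the individual eigenvalues satisfy a universal moderate deviation principle in the whole range between the central limit theorem and the law of large numbers, in the bulk and at any diverging number of levels from the edge.}
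\end{quote}

\section{Introduction}

D\"oring and Eichelsbacher \cite{DE1,DE2} proved moderate deviation principles (MDP) for the number of eigenvalues of a Wigner matrix in a half-line and for single eigenvalues, first in the bulk and then close to the edge. They treat the Gaussian Unitary Ensemble (GUE) through its determinantal structure and pass to other matrices by two comparison results. The Four Moment Theorem \cite{TV1} reaches other entry distributions, at the price of matching moments and of an additive error $n^{-c}$ in every probability. The interlacing formulas of Forrester and Rains \cite{FR} reach only the orthogonal and symplectic ensembles (GOE and GSE). However, they lose almost nothing, because they relate counting functions on one probability space up to a bounded error. We show that a comparison of this second kind, with an error of bounded sub-Gaussian norm, exists between any two sub-Gaussian Wigner matrices of the same symmetry class.

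Let $\beta\in\{1,2,4\}$, and let $(Z_{ij})_{i,j\ge1}$ be an array of real, complex or quaternion random variables, respectively, with $Z_{ji}=\bar Z_{ij}$. We say that it obeys Condition {\bf(SG)} if the following holds. The diagonal entries and the $\beta$ real components of the entries $Z_{ij}$, $i<j$, are independent and centered. Each of these variables $\zeta$ satisfies $\E\exp(\zeta^2/K_0^2)\le2$ for a fixed $K_0$. The components of the off-diagonal entries have variance $1/\beta$. The entries need not be identically distributed, and the diagonal variances are arbitrary. The three Gaussian ensembles and symmetric matrices of random signs are examples. Constants $c,C>0$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $K_0$.

Put $M_n=(Z_{ij})_{i,j\le n}$ and $W_n=M_n/\sqrt n$. Let $\lambda_1(W_n)\le\dots\le\lambda_n(W_n)$ be the eigenvalues, and let $\varrho$ denote the semicircle law as well as its density $\frac1{2\pi}\sqrt{(4-x^2)_+}$. The {\it counting function} and its centered version are
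$$
N_n(y)=\big|\{i:\lambda_i(W_n)\ge y\}\big|,\qquad D_n(y)=N_n(y)-n\varrho([y,\infty)).
$$
The quantity
$$
\nu_n(y)=n\,(1-y^2/4)_+^{3/2}
$$
has the order of the number of eigenvalues that the semicircle law places between $y$ and the nearer edge. If $\nu_n(y_n)\to\infty$, the law of large numbers (LLN) concerns $D_n(y_n)$ on the scale $\nu_n(y_n)$. The central limit theorem (CLT) concerns it on the scale $\sigma_n(y_n)$, where
$$
\sigma_n(y)^2=\frac{1}{\beta\pi^2}\log\nu_n(y).
$$
Central limit theorems for the counting function and for single eigenvalues are due to Gustavsson \cite{Gus} for the GUE and to O'Rourke \cite{OR} for the GOE and GSE. They were extended to Wigner matrices with four matching moments in \cite{TV1,OR,DV}. The matching condition was removed in \cite{BM,LS} for the bulk and in \cite{Bou} near the edge.

\section{Strong approximation up to the edge of the spectrum}

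Much less is known about small probabilities. The MDP of \cite{DE1,DE2} covers deviations $k$ of the counting function with $\sqrt{\log\nu_n}\ll k\ll\log\nu_n$, a short initial part of the range between CLT and LLN. Bourgade, Lopatto and Zeitouni \cite[Theorem 1.8]{BLZ} proved the upper bound with the sharp Gaussian constant and without moment matching, for bulk eigenvalues and $k=O(\log n)$. The concentration estimates in \cite{EYY,TV2,CMS} reach larger deviations, but not with the correct order of the exponent. For the number of positive eigenvalues of the Gaussian ensembles, the Coulomb gas calculation in \cite{MNSV} gives the exponent $\beta\pi^2k^2/(2\log(n/k))$.

Couplings have been constructed for special models. Dyson Brownian motion couples matrices with a Gaussian component to the Gaussian ensembles, see \cite{Bou} and \cite[Theorem 1.4]{BLZ}. Lambert and Paquette \cite{LP} used the tridiagonal model to couple the characteristic polynomial of the Gaussian $\beta$-ensemble to a Gaussian field. Our main result is a coupling for all arrays obeying {\bf(SG)} which remains effective at all deviation scales, as the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} does for independent samples.

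Let $(\xi_k(n))_{k,n\ge1}$ be centered and jointly Gaussian, with
\begin{equation}\label{xi}
\E\,\xi_k(n)\xi_l(n')=\delta_{kl}\,(n/n')^{k/2}\qquad(n\le n').
\end{equation}
For $y=2\cos\vartheta$, $0<\vartheta<\pi$, and $t\ge1$ define
$$
X_n(y,t)=\frac1\pi\sqrt{\frac2\beta}\;\sum_{k\ge1}\frac{\xi_k(n)}{\sqrt k}\,\exp\Big(-\frac{kt}{n\sin^2\vartheta}\Big)\sin k\vartheta ,
$$
and put $X_n(y,t)=0$ for $|y|\ge2$. This is the Gaussian free field that Borodin \cite{Bor} found as the limit of the global fluctuations of nested Wigner matrices, smoothed over about $t$ level spacings.

\begin{theorem}\label{main}
Assume {\bf(SG)}. The array $(Z_{ij})$ and the Gaussian family \eqref{xi} can be constructed on one probability space so that, for all $n\ge1$, $y\in\R$ and $t\ge1$,
\begin{equation}\label{kmt}
\P\big(|D_n(y)-X_n(y,t)|>Ct\big)\le Ce^{-t^2}.
\end{equation}
\end{theorem}

The coupling does not depend on $n$, $y$ or $t$, and no logarithm is lost. An error of order one cannot be avoided, since $N_n(y)$ is an integer. The proof occupies Sections \ref{sec:ll}--\ref{sec:proof}.

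We record two properties of the field. Summing the series gives, for $|y|<2$,
$$
\V(X_n(y,t))=\frac1{2\beta\pi^2}\log\Big(1+\frac{\sin^2\vartheta}{\sinh^2a}\Big),\qquad a=\frac t{n\sin^2\vartheta}.
$$
Hence, with $\nu=\nu_n(y)$,
\begin{equation}\label{var}
\V(X_n(y,t))\le C\log\Big(2+\frac\nu t\Big),\qquad
\V(X_n(y,t))=\frac{\log(\nu/t)}{\beta\pi^2}+O(1)\quad\text{if }t\le\nu .
\end{equation}
A change of the smoothing scale is controlled by
\begin{equation}\label{scale}
\sum_{k\ge1}\frac{(e^{-ka}-e^{-ka'})^2}k\le\log\frac{1-e^{-a'}}{1-e^{-a}}\le\log\frac{a'}a\qquad(0<a\le a').
\end{equation}

\begin{theorem}\label{two}
Any two arrays obeying {\bf(SG)} with the same $\beta$ can be coupled so that their counting functions satisfy, for all $n\ge1$ and $t\ge1$,
$$
\sup_{y\in\R}\P\big(|N_n(y)-N_n'(y)|>Ct\big)\le Ce^{-t^2},\qquad
\P\Big(\sup_{y\in\R}|N_n(y)-N_n'(y)|>Ct\Big)\le Cne^{-t^2}.
$$
In particular, almost surely $\sup_y|N_n(y)-N'_n(y)|\le C\sqrt{\log n}$ for all large $n$.
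\end{theorem}

\begin{proof}
Couple both arrays to the same family \eqref{xi}, conditionally independently. The first bound follows from \eqref{kmt}.

For the second let $n\ge2$, and define $y_i=2\cos\vartheta_i$ by $n\varrho([y_i,2])=i$, $1\le i<n$. Then $\sin\vartheta_{i+1}\asymp\sin\vartheta_i$ and $\vartheta_{i+1}-\vartheta_i\le C/(n\sin^2\vartheta_i)$. By \eqref{scale} and $a^2\sum_kke^{-2ka}\le C$, the variables $X_n(y_{i+1},t)-X_n(y_i,t)$ have bounded variance. By \eqref{var}, so do $X_n(y_1,t)$ and $X_n(y_{n-1},t)$. Outside an event of probability $Cne^{-t^2}$, all these variables and all errors in \eqref{kmt} at the points $y_i$ are $O(t)$. Monotonicity of $N_n$ and $N_n'$ gives the second bound. The last statement follows from the Borel--Cantelli lemma.
\end{proof}

To prove Theorem \ref{main} we reveal the matrix column by column and follow its log-determinant along a characteristic of the limiting equation. Each step contributes a quadratic form in the new column. A column of random signs is far from every Gaussian vector. Nevertheless its quadratic forms in the spectral projections of the preceding minor can be coupled with a white noise, at all positions and on all scales at once. This is Proposition \ref{coupling}, the central step of the paper.

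Several ingredients have precedents. Martingales indexed by minors are classical in random matrix theory. Characteristics were used for Dyson Brownian motion in \cite{HL}, and in \cite{SW} for Wigner matrices whose entries are embedded in Brownian martingales. Martingale embeddings were used for the high-dimensional CLT in \cite{EMZ}, and the idea of coupling coarse scales first comes from \cite{KMT}. For $\beta$-ensembles, a local law with Gaussian tails was proved in \cite{BMP} by loop equations.

\section{Universal global moderate deviations}

We begin with the moments of the counting function. Their behavior near the edge is discussed, under moment matching, in \cite[Section 5]{DE2}.

\begin{theorem}\label{moments}
Assume {\bf(SG)}. For all $n$, $y\in\R$ and $k>0$,
$$
\P(|D_n(y)|\ge k)\le C\exp\Big(-\frac{ck^2}{\log(2+\nu_n(y)/k)}\Big).
$$
If $\nu_n(y)\ge2$, there is a standard normal $\xi$ with $\E(D_n(y)-\sigma_n(y)\xi)^2\le C$. In this case
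$$
\E N_n(y)=n\varrho([y,\infty))+O(1),\qquad \sqrt{\V(N_n(y))}=\sigma_n(y)+O(1).
$$
\end{theorem}

Thus the CLT holds with rate $1/\sigma_n(y)$ in the quadratic Wasserstein distance. This is the best possible order for a lattice variable.

\begin{proof}
The tail bound is trivial for bounded $k$. Otherwise it follows from \eqref{kmt} and \eqref{var} with $t=k/(2C)$. By \eqref{scale}, $X_n(y,t)-X_n(y,1)$ has variance at most $C\log t$. Hence $\P(|D_n(y)-X_n(y,1)|>Ct^2)\le Ce^{-t^2}$ for $t\ge1$, and $D_n(y)-X_n(y,1)$ is bounded in $L^2$. Now use \eqref{var} with $t=1$.
\end{proof}

We say that real random variables $Y_n$ satisfy an MDP with speed $h_n\to\infty$ and rate function $I$ if, for all Borel sets $A$,
$$
-\inf_{A^\circ}I\le\liminf_{n\to\infty}\frac{\log\P(Y_n\in A)}{h_n}\le\limsup_{n\to\infty}\frac{\log\P(Y_n\in A)}{h_n}\le-\inf_{\bar A}I .
$$

\begin{theorem}\label{global}
Assume {\bf(SG)}. Let $y_n\in(-2,2)$ satisfy $\nu_n:=\nu_n(y_n)\to\infty$, and let
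$$
\sqrt{\log\nu_n}\ll k_n\ll\nu_n .
$$
Then $D_n(y_n)/k_n$ satisfies an MDP with speed $k_n^2/\log(\nu_n/k_n)$ and rate function $I(x)=\beta\pi^2x^2/2$.
\end{theorem}

\begin{proof}
Put $\Lambda_n=\log(\nu_n/k_n)$ and $t_n=k_n\Lambda_n^{-1/4}$. Then $t_n\to\infty$, $t_n\ll k_n$ and $t_n^2\gg k_n^2/\Lambda_n$. By \eqref{kmt}, $D_n(y_n)/k_n$ and $X_n(y_n,t_n)/k_n$ are exponentially equivalent at the speed $k_n^2/\Lambda_n$. By \eqref{var}, the second variable is a centered Gaussian with variance $(1+o(1))\Lambda_n/(\beta\pi^2k_n^2)$. Apply \cite[Theorem 4.2.13]{DZ}.
\end{proof}

\begin{remark}
Write $k_n=a_n\sigma_n(y_n)$ as in \cite{DE2}, where $a_n\ll\sqrt{\log\nu_n}$ is assumed. Within the range of Theorem \ref{global}, the speed $a_n^2$ and the rate function $x^2/2$ are correct exactly when $\log a_n=o(\log\nu_n)$. If $a_n=\nu_n^{\gamma+o(1)}$ with $0<\gamma<1$, the rate function at speed $a_n^2$ is $x^2/(2(1-\gamma))$. The centering $\frac2{3\pi}n(2-y_n)^{3/2}$ of \cite{DE2} differs from ours by a term of order $n(2-y_n)^{5/2}$. It may be substituted only if this term is $o(k_n)$.
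\end{remark}

\begin{remark}
Theorem \ref{two} also transfers statements about the whole spectrum. Let $F_n$ be measurable functionals of the counting function which are $1$-Lipschitz for the supremum norm, and let $k_n\gg\sqrt{\log n}$. Then $F_n(N_n)/k_n$ and $F_n(N_n')/k_n$ are exponentially equivalent at every speed $o(k_n^2)$. A deviation principle with such a speed and a good rate function therefore holds for all arrays obeying {\bf(SG)} as soon as it holds for the Gaussian ensemble with the same $\beta$.
\end{remark}

\section{Universal local moderate deviations}

As in \cite{Gus,DE2}, single eigenvalues are reached through the equivalence
\begin{equation}\label{dual}
\lambda_{n-i}(W_n)\ge y\quad\Longleftrightarrow\quad N_n(y)\ge i+1 .
\end{equation}
Define $\gamma_{n,i}$ by $n\varrho([\gamma_{n,i},2])=i$. By symmetry it suffices to consider $i\le n/2$.

\begin{theorem}\label{local}
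Assume {\bf(SG)}. Let $i=i(n)\to\infty$ with $i\le n/2$, and let $\sqrt{\log i}\ll k_n\ll i$. Then
$$
Y_n=\frac{n\varrho(\gamma_{n,i})\,\big(\lambda_{n-i}(W_n)-\gamma_{n,i}\big)}{k_n}
$$
satisfies an MDP with speed $h_n=k_n^2/\log(i/k_n)$ and rate function $I(x)=\beta\pi^2x^2/2$.
\end{theorem}

\begin{proof}
Fix $x\ne0$ and put $y_n=\gamma_{n,i}+xk_n/(n\varrho(\gamma_{n,i}))$. We have $2-\gamma_{n,i}\asymp(i/n)^{2/3}$ and $\varrho(\gamma_{n,i})\asymp(i/n)^{1/3}$, so $|y_n-\gamma_{n,i}|\ll2-\gamma_{n,i}$. Therefore $\nu_n(y_n)\asymp i$ and $n\varrho([y_n,\infty))=i-(x+o(1))k_n$. By \eqref{dual},
$$
\{Y_n\ge x\}=\{D_n(y_n)/k_n\ge x+o(1)\},
$$
with a deterministic $o(1)$. Theorem \ref{global} gives $h_n^{-1}\log\P(Y_n\ge x)\to-I(x)$ for $x>0$, and $h_n^{-1}\log\P(Y_n<x)\to-I(x)$ for $x<0$. These limits imply exponential tightness. Since $I$ is continuous and strictly monotone on each half-line, they also determine the exponential rate of every open interval. The MDP follows from \cite[Theorem 4.1.11 and Lemma 1.2.18]{DZ}.
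\end{proof}

\section{A local semicircle law along the minors}\label{sec:ll}

Write $X\in\cS(v,b)$ if $\|X\|_q\le C(\sqrt{qv}+qb)$ for all $q\ge2$, where $\|\cdot\|_q$ is the $L^q$ norm. The Hanson--Wright inequality \cite{RV} states that a vector $\mathbf x$ with independent, centered, uniformly sub-Gaussian coordinates satisfies
\begin{equation}\label{HW}
\mathbf x^TA\mathbf x-\E\,\mathbf x^TA\mathbf x\in\cS(\|A\|_{\HS}^2,\|A\|).
\end{equation}
Let $(\cF_j)$ be any filtration such that $M_j$ is $\cF_j$-measurable and $(Z_{i,j+1})_{i\le j+1}$ is independent of $\cF_j$. Write $\E_j$ and $\P_j$ for conditioning on $\cF_j$.

\begin{lemma}\label{bern}
Let $X_j$ be real and $\cF_{j+1}$-measurable. Suppose that $X_j\in\cS(v_j,b_j)$ given $\cF_j$, where $v_j,b_j$ are $\cF_j$-measurable, $b_j^2\le v_j$, and $b_j\le b$ for a constant $b$. Then, for $V,t>0$,
$$
\P\Big(\max_k\Big|\sum_{j<k}(X_j-\E_jX_j)\Big|>C(t\sqrt V+t^2b),\ \sum_jv_j\le V\Big)\le2e^{-t^2}.
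$$
If $\sum_jv_j\le V$ surely, the maximum belongs to $\cS(V,b)$.
\end{lemma}

\begin{proof}
Expanding the exponential gives $\E_je^{\lambda(X_j-\E_jX_j)}\le e^{C\lambda^2v_j}$ for $|\lambda|\le c/b$. Apply the maximal inequality to the resulting supermartingales with $|\lambda|=\min(t/\sqrt V,c/b)$. Integrating the tail bound gives the last statement.
\end{proof}

For a function $f$ of a real variable $x$ put $\tr_jf=\sum_af(\lambda_a(W_j))$. Let $\widehat W_j$ be the real symmetric matrix of size $\beta j$ that represents $W_j$. It has the same eigenvalues, each repeated $\beta$ times. Let $\mathbf x_j\in\R^{\beta j}$ consist of the components of $(Z_{i,j+1})_{i\le j}$, multiplied by $\sqrt\beta$, and put
$$
Q_j(f)=\beta^{-1}\big(\mathbf x_j^Tf(\widehat W_j)\mathbf x_j-\tr f(\widehat W_j)\big).
$$
We set $\tr_0=Q_0=0$. By \eqref{HW}, $Q_j(f)\in\cS(\tr_j|f|^2,\sup|f|)$ given $\cF_j$.

\subsection*{The recursion}
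Fix $n$. For $0\le j\le n$ and $\im z>0$ let
$$
\tau_j=j/n,\qquad L_j(z)=\tr_j\log(z-\sqrt{\tau_j}\,x),\qquad g_j=L_j'/n .
$$
All logarithms are principal. For $\im\omega>0$ and $|\omega|^2>\tau_j$ put
$$
z_j=\omega+\frac{\tau_j}\omega,\qquad u_j(\omega)=L_j(z_j)-j\log\omega-\frac{j\tau_j}{2\omega^2},\qquad e_j(\omega)=g_j(z_j)-\frac{\tau_j}\omega .
$$
Both $u_j$ and $e_j$ would vanish if $\tr_j$ were replaced by $j\int\cdot\,d\varrho$. They are related by
\begin{equation}\label{ue}
u_j'=n(1-\tau_j/\omega^2)\,e_j .
\end{equation}
For $j<n$ and $|\omega|^2>\tau_{j+1}$ define
$$
w_j(x)=\frac1{n\omega(z_{j+1}-\sqrt{\tau_j}\,x)},\qquad a_j=\tr_jw_j-\frac{\tau_{j+1}}{\omega^2},\qquad Y_j=\frac{Z_{j+1,j+1}}{\sqrt n\,\omega}+Q_j(w_j).
$$
A unitary conjugation makes $M_j$ diagonal and the last column of $M_{j+1}$ real. For each of the three values of $\beta$, the Schur complement formula then gives
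$$
L_{j+1}(z_{j+1})-L_j(z_{j+1})=\log\big(\omega(1-a_j-Y_j)\big),
$$
where the argument of the logarithm lies in the upper half-plane. Moreover $L_j(z_{j+1})-L_j(z_j)=-\tr_j\log(1-w_j)$. With $\chi(a)=\log(1-a)+a$ we obtain the exact identity
\begin{equation}\label{rec}
u_{j+1}-u_j=\chi(a_j)+S_j,\qquad S_j=J_j-\tr_j\chi(w_j)+\frac1{2n\omega^2},
\end{equation}
where $J_j=\log(1-a_j-Y_j)-\log(1-a_j)$. Put $\widetilde Y_j=Y_j/(1-a_j)$. Then $|\im J_j|\le2\pi$, and $J_j=\log(1-\widetilde Y_j)$ whenever $|a_j|\le1/4$ and $|\widetilde Y_j|\le1/2$.

\subsection*{The scales}
Fix $\omega_0=re^{i\vartheta}$ with $0<\vartheta<\pi$. Put $\theta=\sin\vartheta$ and
$$
s_j=r^2-\tau_j,\quad\kappa_j=\frac\theta{\theta+s_j},\quad R_j=c_0\kappa_js_j,\quad m_j=n\theta^2s_j,\quad v_j=\frac1{ns_j},\quad b_j=\frac1{n\theta s_j}.
$$
We assume
\begin{equation}\label{range}
0<s_n\le\theta,\qquad1\le t\le c_1m_n,
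\end{equation}
and set
$$
\alpha_j=\frac{A_0t}{m_n}\Big(\frac{R_n}{R_j}\Big)^{3/4}.
$$
The constants are chosen in the order $c_0\le1/100$, $A_0\ge1$, $c_1$. Until $A_0$ is fixed in Proposition \ref{ll}, no other constant depends on $A_0$ or $c_1$, provided that $A_0c_1$ is small.

The radii $R_j$ decrease in $j$, and $R_j\le c_0\min(\theta,s_j)$, $R_n\asymp s_n$ and $\alpha_j\le A_0c_1$. Since $s_j\le2$ and $\kappa_js_j\ge s_n/2$,
\begin{equation}\label{rel}
\theta\le3\kappa_j,\qquad b_j^2=\frac{v_j}{m_j}\le\kappa_jv_j,\qquad\frac1{2n}\le v_j\le b_j\le2\alpha_j\kappa_j\theta .
\end{equation}
For each fixed $\gamma>0$, comparison with an integral gives
\begin{equation}\label{sum}
\sum_{l\le j}\Big(\frac{\kappa_lR_j}{R_l}\Big)^\gamma v_l\le\sum_{l\le j}\Big(\frac{s_j}{s_l}\Big)^\gamma v_l\le C_\gamma .
\end{equation}
Let $\Delta_j$ be the closed disc with center $\omega_0$ and radius $R_j$, and let $k\Delta_j$ be the concentric disc of radius $kR_j$. We have
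$$
\im z_j=\frac{|\omega|^2-\tau_j}{|\omega|^2}\im\omega,\qquad|\omega^2-\tau_j|^2=(|\omega|^2-\tau_j)^2+4\tau_j(\im\omega)^2 .
$$
Hence on $8\Delta_j$, with absolute constants,
\begin{equation}\label{geo}
|\omega|\asymp1,\quad\im\omega\asymp\theta,\quad|\omega^2-\tau_j|\asymp\theta+s_j,\quad\im z\asymp\theta s_j,\quad|z-z_j(\omega_0)|\le C\theta s_j ,
\end{equation}
for every $z$ on the segment from $z_j(\omega)$ to $z_{j+1}(\omega)$. In particular $|z-x|\asymp|z_j(\omega_0)-x|$ for all real $x$.

Call the time $j$ {\it good} if
$$
\sup_{\Delta_j}|u_j'|\le n\theta^2\alpha_j .
$$
This event belongs to $\cF_j$. By \eqref{ue} it implies $|e_j|\le C\alpha_j\kappa_j\theta$ on $\Delta_j$. Let $G(x)=(z_j(\omega_0)-\sqrt{\tau_j}\,x)^{-1}$. At $z=z_j(\omega_0)$ we have $\tr_j|G|^2=-n\im g_j(z)/\im z$ and $\tr_jG^2=-ng_j'(z)$. Using Cauchy's estimate for $e_j'(\omega_0)$, we find at good times
\begin{equation}\label{ward}
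\frac{\tr_j|G|^2}n=\frac{\tau_j}{s_j}+O\Big(\frac{\alpha_j\kappa_j}{s_j}\Big),\qquad
\frac{\tr_jG^2}n=\frac{\tau_j}{\omega_0^2-\tau_j}+O\Big(\frac{\alpha_j\kappa_j}{s_j}\Big).
\end{equation}
For $j\int\cdot\,d\varrho$ in place of $\tr_j$ these formulas hold without error terms.

\begin{lemma}\label{step}
Let $j<n$ be good. Then $|a_j|\le C\alpha_j\kappa_j\theta$ on $\Delta_j$. At each point of $8\Delta_j$ we have $|a_j|\le\theta/4$ and
\begin{equation}\label{w}
\sup|w_j|\le Cb_j,\qquad\tr_j|w_j|^2\le Cv_j,\qquad\tr_j(\im w_j)^2\le C\kappa_jv_j ,
\end{equation}
and, given $\cF_j$,
\begin{equation}\label{apriori}
Y_j\in\cS(v_j,b_j),\qquad\im S_j\in\cS(\kappa_jv_j,b_j),\qquad|\E_j\im S_j|\le C\sqrt{\kappa_j}\,v_j .
\end{equation}
The bounds \eqref{w} also hold with $j\int\cdot\,d\varrho$ in place of $\tr_j$.
\end{lemma}

\begin{proof}
We drop the index $j$ where possible. By \eqref{geo} and the first formula in \eqref{ward}, the first two bounds in \eqref{w} hold, and $|g_j'(z)|\le C/s$ at all points $z$ in \eqref{geo}. Thus $a=e/\omega+O(v)$, and \eqref{rel} gives the bound on $\Delta_j$. Also $|a'|\le C(\theta+s)/s$ on $8\Delta_j$ with an absolute constant, so that $a$ varies there by at most $Cc_0\theta$. We fix $c_0$ so that this is at most $\theta/8$. Then $|a|\le\theta/4$ on $8\Delta_j$.

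Next, $|\im w|\le C(\theta|G|+|\im G|)/n$ and $2(\im G)^2=|G|^2-\re G^2$. Since
$$
\Big|\frac1s-\frac1{\omega_0^2-\tau}\Big|=\frac{|\omega_0^2-r^2|}{s\,|\omega_0^2-\tau|}\le\frac{C\kappa}s,
$$
the third bound in \eqref{w} follows from \eqref{ward}. The same computations apply to the semicircle law.

By \eqref{HW} and \eqref{rel}, $Y,\widetilde Y\in\cS(v,b)$. Since $|\im\widetilde Y|\le C(|\im Y|+\theta|Y|)$, also $\im\widetilde Y\in\cS(\kappa v,b)$. Let $B=\{|\widetilde Y|>1/2\}$. Markov's inequality with $q=c/b$ gives $\P_j(B)\le Ce^{-c/b}$. Hence $1_B\in\cS(0,b)$ and $\P_j(B)\le Cb^2$. We have $|\im\chi(\zeta)|\le C|\zeta||\im\zeta|$ for $|\zeta|\le1/2$, and therefore
$$
|\im J|\le C|\im\widetilde Y|+C1_B,\qquad|\im(J+\widetilde Y)|\le C|\widetilde Y||\im\widetilde Y|+C1_B .
$$
As $\E_j\widetilde Y=0$, this proves the last two statements of \eqref{apriori} with $J$ in place of $S$. Finally,
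$$
|\im(S-J)|\le C\tr_j(|w||\im w|)+C\theta/n\le C\sqrt\kappa\,v. \qedhere
$$
\end{proof}

\begin{proposition}\label{ll}
For suitable $A_0$ and $c_1$, and under \eqref{range}, all times $0\le j\le n$ are good with probability at least $1-Ce^{-t^2}$. On this event
$$
\sup_{\Delta_n}|e_n|\le\frac{Ct}{n\theta s_n},\qquad\sum_{j<n}|a_j(\omega_0)|^2\le Ct .
$$
\end{proposition}

\begin{proof}
For a good time $l$ and $\omega\in4\Delta_l$,
$$
S_l'(\omega)=\frac i{\pi R_l}\int_0^{2\pi}\im S_l(\omega+R_le^{i\varphi})\,e^{-i\varphi}\,d\varphi .
$$
By \eqref{apriori} and Minkowski's inequality, $R_lS_l'(\omega)\in\cS(\kappa_lv_l,b_l)$ given $\cF_l$, and its conditional mean is $O(\sqrt{\kappa_l}v_l)$. Put $\Sigma_j=\sum_{l<j}1_{\{l\text{ good}\}}S_l'$.

Let $R=2^kR_n$ with $k\ge0$, and let $|\omega-\omega_0|\le4R$. Lemma \ref{bern} and \eqref{sum} give
$$
\Big\|\max_{j:R_j\ge R}|\Sigma_j(\omega)|\Big\|_q\le\frac CR\Big(\sqrt q+\frac q{n\theta R}\Big).
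$$
By Cauchy's formula on the circle of radius $4R$, the same bound holds with a supremum over $|\omega-\omega_0|\le2R$ inside the norm. Take $q=2t^22^{k/2}$, so that $\sqrt q\le Cn\theta R$. Apply Markov's inequality and sum over $k$. With probability at least $1-Ce^{-t^2}$ we obtain
\begin{equation}\label{noise}
\sup_{\Delta_j}|\Sigma_j|\le\frac{Ct}{R_j}\Big(\frac{R_j}{R_n}\Big)^{1/4}\le\frac C{A_0}\,n\theta^2\alpha_j\qquad\text{for all }j\le n .
\end{equation}

On this event we argue by induction, starting from $u_0=0$. If all $l<j$ are good, then \eqref{rec} gives $u_j'=\Sigma_j+\sum_{l<j}\chi'(a_l)a_l'$ on $\Delta_j$. The two bounds for $a_l$ in Lemma \ref{step} and Cauchy's estimate yield, on $\Delta_j$,
$$
|a_l'|\le C\theta\min\Big(\frac{\alpha_l\kappa_l}{R_l-R_j},\frac1{R_l}\Big).
$$
Here $R_l-R_j=c_0\kappa_l\kappa_j(s_l-s_j)$, $\alpha_l\le\alpha_j$ and $\alpha_l\kappa_l/\kappa_j\le\alpha_j(s_j/s_l)^{3/4}$. Bounding the minimum by the geometric mean, we get
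\begin{align*}
\sum_{l<j}|\chi'(a_l)a_l'|&\le C\theta^2\alpha_j\sum_{l<j}\min\Big(\frac{\alpha_j(s_j/s_l)^{3/4}}{s_l-s_j},\frac1{s_l}\Big)\\
&\le Cn\theta^2\alpha_j^{3/2}\int_{s_j}^\infty\frac{(s_j/s)^{3/8}}{\sqrt{s(s-s_j)}}\,ds\le C\sqrt{A_0c_1}\;n\theta^2\alpha_j .
\end{align*}
Choose $A_0$ large and then $c_1$ small. Together with \eqref{noise}, this shows that $j$ is good.

The bound for $e_n$ follows from \eqref{ue}. Finally, $\theta^2=m_jv_j$ and $\kappa_jm_j\le m_nR_j/R_n$, so
$$
\sum_{j<n}|a_j(\omega_0)|^2\le C\alpha_n^2m_n\sum_{j<n}\kappa_j\Big(\frac{R_n}{R_j}\Big)^{1/2}v_j\le Ct
$$
by \eqref{sum} and \eqref{range}.
\end{proof}

\subsection*{Eigenvalues in short intervals}
We return to the real axis by a variant of Pleijel's inequality. Let $z=\omega+1/\omega$ with $|\omega|>1$ and $\eta=\im z>0$, and let $y\in\R$ satisfy $|z-y|\le C\eta$. For real $x$,
$$
\Big|\pi1_{\{x\ge y\}}-\im\log(z-x)+\im\frac{z-y}{z-x}\Big|\le\frac{C\eta^2}{|z-x|^2}.
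$$
This is Taylor's formula if $|z-x|\ge2|z-y|$. Otherwise the left side is bounded and $\eta^2/|z-x|^2\ge c$. Integrating against the eigenvalue counting measure and against $n\varrho$ gives
\begin{equation}\label{pleijel}
|\pi D_n(y)-\im u_n(\omega)|\le Cn\eta\,\big(|e_n(\omega)|+|\im\omega^{-1}|\big).
\end{equation}

\begin{lemma}\label{regular}
Let $I=[y_1,y_2)\subset(-2,2)$ satisfy $|I|\le\operatorname{dist}(I,\{-2,2\})$. Put $m=n\varrho(I)$ and $P=1_I(W_n)$. If $0<\eps\le c$ and $\eps^{-20}\le m\le\eps^{20}n$, then with probability at least $1-3\exp(-\eps^5m^2)$,
\begin{equation}\label{reg}
|\tr P-m|\le\eps m,\qquad\sum_iP_{ii}^2\le\eps m .
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_1=\sqrt{4-y_1^2}$, so that $m\asymp n\theta_1|I|$. For a small constant $c'$ put $\eta=c'\eps|I|$ and $t=c'\eps n\eta\theta_1$. Then $t\asymp\eps^2m$ is at least $1$. For $y\in[y_1,y_2]$ write $y+i\eta=\omega_0+1/\omega_0$ with $\omega_0=re^{i\vartheta}$, $r>1$. Then
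$$
\eta=(r-1/r)\sin\vartheta,\qquad4-y^2=4\sin^2\vartheta-(r-1/r)^2\cos^2\vartheta .
$$
It follows that $\sin\vartheta\asymp\theta_1$ and $r^2-1\asymp\eta/\theta_1$, and \eqref{range} holds. By Koebe's theorem, the image of $\Delta_n$ under $\omega\mapsto\omega+1/\omega$ contains a disc of radius $c\eta$ about $y+i\eta$. So $O(1/\eps)$ applications of Proposition \ref{ll} show that $|e_n|\le Cc'\eps\theta_1$ along the whole segment $[y_1,y_2]+i\eta$. The exceptional event has probability at most $C\eps^{-1}e^{-t^2}\le\exp(-\eps^5m^2)$. Integrate $du_n/dz=ne_n$ along the segment and use \eqref{pleijel} at both ends. This gives $|\tr P-m|\le Cc'\eps m\le\eps m$. The assumption $m\le\eps^{20}n$ has not been used so far.

For the second bound we use a block version of the delocalization argument in \cite{ESY}. Put $\delta=c'\eps^2$, $k=\lceil m\rceil$ and $I'=[y_1-\delta^2,y_1+\delta^2]$. Since $|I|\le C(m/n)^{2/3}$, we have $I\subset I'$. The first part applies to a subinterval of $I'$ of length $\delta^2/2$ and semicircle mass at least $c\delta^3$. Hence $W_n$ has at least $cn\delta^3$ eigenvalues in $I'$, except with probability $\exp(-\eps^5m^2)$.

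For a set $S$ of $k$ indices let $W'$ be $W_n$ with these rows and columns deleted. Let $P'=1_{I'}(W')$ and $d=\tr P'$. Let $X$ be the block of $M_n$ with rows outside $S$ and columns in $S$; it is independent of $W'$. By interlacing, $d\ge cn\delta^3$ for every $S$ on the event just described.

Condition on $W'$, and assume this lower bound for $d$. Let $B$ be a self-adjoint $k\times k$ matrix with $\|B\|\le1$. Then $\re\tr(BX^*P'X)$ is a quadratic form in the components of $X$, of norm at most $1$ and rank at most $\beta kd$. Its mean is $d\tr B$. By \eqref{HW} and a $1/2$-net of cardinality at most $5^{4k^2}$,
\begin{equation}\label{net}
\sup_{\|B\|\le1}|\re\tr(BX^*P'X)-d\tr B|\le\delta kd
\end{equation}
fails with probability at most $C5^{4k^2}e^{-c\delta^2kd}$. Now $\delta^2d\ge cn\eps^{10}\ge c\sqrt{nm}\ge c\eps^{-10}\max(m,\sqrt n)$. A union bound over the at most $n^k$ sets $S$ therefore costs probability at most $e^{-m^2}$.

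Consider the block of $(W_n-y_1)P$ with rows outside $S$ and columns in $S$. It equals $n^{-1/2}XP_{SS}+(W'-y_1)P_{S^cS}$ and has norm at most $\delta^2$. Multiplying by $P'$ gives $\|P'XP_{SS}\|\le2\delta^2\sqrt n$. With $B=P_{SS}^2$ in \eqref{net} we find
$$
\sum_{i\in S}P_{ii}^2\le\tr P_{SS}^2\le\delta k+4kn\delta^4/d\le C\delta k .
$$
Let $S$ index the $k$ largest diagonal entries of $P$. The remaining ones are at most $\sqrt{C\delta}$. Hence $\sum_iP_{ii}^2\le C\delta k+\sqrt{C\delta}\tr P\le\eps m$ if $c'$ and $\eps$ are small.
\end{proof}

\section{Gaussian approximation of a single column}

Divide $[-2,2)$ into $16^\ell$ half-open intervals of equal semicircle mass, and call them the {\it cells} of level $\ell$. A {\it white noise} with intensity $\mu$ is a linear map $\cW$ from $L^2(\mu)$ to centered jointly Gaussian variables such that $\E\,\cW(f)^2=\int f^2d\mu$.

\begin{proposition}\label{coupling}
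Let $\mathbf x\in\R^p$ have independent, centered, uniformly sub-Gaussian coordinates of variance one. Let $H$ be a deterministic real symmetric $p\times p$ matrix. There is a coupling of $\mathbf x$ with a white noise $\cW$ of intensity $p\varrho$, depending measurably on $H$, with the following property.

Let $0<\eps\le1/2$, let $I$ be a cell, and put $m=p\varrho(I)$ and $P=1_I(H)$. Suppose that $\sum_iP_{ii}^2\le\eps m$. Suppose also that there is a cell $\hat I\supset I$ with $\varrho(\hat I)\ge\varrho(I)/\eps$ such that $|\tr1_J(H)-m|\le\eps m$ for all cells $J\subset\hat I$ of the same level as $I$. Then
$$
\big\|\mathbf x^TP\mathbf x-\tr P-\sqrt2\,\cW(1_I)\big\|_q\le C\eps^{1/12}\sqrt{qm}\qquad(2\le q\le\eps m).
$$
\end{proposition}

The coupling does not depend on $I$, $\eps$ or $q$, and nothing is assumed about the spectrum outside $\hat I$. To achieve this we need an orthonormalization which is not disturbed by finer levels, or by degeneracies in other directions.

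\begin{lemma}\label{iso}
Let $\cH=\bigoplus_{\ell=0}^L\cH_\ell$ and $\mathcal K$ be Euclidean spaces. Let $V:\cH\to\mathcal K$ be linear, with restrictions $V_\ell$ to $\cH_\ell$. There is an isometry $O:\cH\to\mathcal K\oplus\cH$, depending continuously on $V$, such that every unit vector $\psi\in\cH_\ell$ satisfies $|O\psi-V\psi|\le d(\psi)+2\sqrt{d(\psi)}$, where
$$
d(\psi)=|V_\ell^TV\psi-\psi|+\sum_{l<\ell}2^{\ell-l}\,|V_l^TV\psi| .
$$
\end{lemma}

\begin{proof}
Let $V_\ell^\flat$ be obtained from $V_\ell$ by replacing all singular values above $1$ by $1$. Then
$$
|(V_\ell^\flat)^Tv|\le|V_\ell^Tv|,\qquad|(V_\ell-V_\ell^\flat)\psi|\le|V_\ell^TV\psi-\psi| .
$$
We define the restrictions $O_\ell$ of $O$ recursively. Let $\Pi_\ell$ be the orthogonal projection onto the sum of the ranges of $O_0,\dots,O_{\ell-1}$. This sum lies in $\mathcal K\oplus\bigoplus_{l<\ell}\cH_l$. Put
$$
U_\ell=(1-\Pi_\ell)V_\ell^\flat,\qquad O_\ell=U_\ell\oplus(1-U_\ell^TU_\ell)^{1/2},
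$$
where the second component takes values in the copy of $\cH_\ell$ in the target. Then $O_\ell$ is an isometry whose range is orthogonal to the earlier ranges.

For $v\in\mathcal K$ we have $|O_\ell^Tv|\le|V_\ell^Tv|+|\Pi_\ell v|$. Hence $|\Pi_{\ell+1}v|\le2|\Pi_\ell v|+|V_\ell^Tv|$, and so $|\Pi_\ell v|\le\sum_{l<\ell}2^{\ell-l}|V_l^Tv|$. With $v=V\psi$ this gives $|U_\ell\psi-V\psi|\le d(\psi)$. Moreover
$$
\big|1-|V\psi|\big|\le\big|1-|V\psi|^2\big|\le d(\psi).
$$
The second component of $O_\ell\psi$ therefore has squared length $1-|U_\ell\psi|^2\le4d(\psi)$.
\end{proof}

To estimate $d(\psi)$ we use two standard facts about Banach space valued sums. The first is decoupling \cite[Theorem 3.1.1]{dlPG}. For independent $\zeta_i$, the $L^q$ norm of a sum $\sum h_{i_1\dots i_k}(\zeta_{i_1},\dots,\zeta_{i_k})$ over distinct indices is at most $C_k$ times the $L^q$ norm of the same sum with its $k$ arguments taken from independent copies of $(\zeta_i)$. The second follows from symmetrization and the contraction principle \cite[Lemma 4.6]{LT}. In a sum $\sum\zeta_ih_i$, independent centered sub-Gaussian coefficients may be replaced by standard Gaussians $g_i$, and sub-exponential ones by products $g_ig_i'$ of independent standard Gaussians, at the cost of a constant factor in $L^q$. For random vectors, $\|\cdot\|_q$ denotes the $L^q$ norm of the Euclidean length.

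\begin{lemma}\label{chaos}
Let $(\zeta_i,\sigma_i)$, $i\le p$, be independent pairs. Suppose that the $\zeta_i$ are centered and uniformly sub-Gaussian, that $\E\zeta_i^2=\E\sigma_i^2=1$, and that $\sigma_i^2\le\Lambda$. Put $\sigma=\operatorname{diag}(\sigma_i)$. Let $A$ and $F_1,F_2,\dots$ be finitely many real symmetric matrices with zero diagonal such that
$$
\|A\|_{\HS}\le2,\qquad\|A\|\le2/\sqrt m,\qquad\sum_kF_k^2\le4/m' .
$$
Then $\Phi=(\zeta^TF_k\sigma^2A\zeta)_k$ satisfies $\|\Phi-\E\Phi\|_q\le C\Lambda\sqrt{q/m'}$ for $2\le q\le m$.
\end{lemma}

\begin{proof}
Write $\Phi_k=\sum_{a,i,c}\zeta_a(F_k)_{ai}\sigma_i^2A_{ic}\zeta_c$. Only terms with $a\ne i$ and $i\ne c$ occur. Apply decoupling separately to the terms with $a\ne c$ and to the centered terms with $a=c$. Put $T_k=F_k\sigma^2A$, and let $\zeta',\zeta''$ be copies of $\zeta$, independent of each other and of $\sigma$. It remains to bound the three vectors with coordinates
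$$
\sum_{a\ne c}\zeta_a'(T_k)_{ac}\zeta_c'',\qquad\sum_a(\zeta_a'^2-1)(T_k)_{aa},\qquad\sum_i(\sigma_i^2-1)(AF_k)_{ii}.
$$
Given $\sigma$, the first two are dominated in $L^q$ by constant multiples of the off-diagonal and the diagonal part of $(g^TT_kg')_k$. The diagonal part is the average of the whole vector over joint sign changes of the pairs $(g_a,g_a')$. So both parts have norm at most $2\|(g^TT_kg')_k\|_q$. Integrating first over $g$,
$$
\|(g^TT_kg')_k\|_q\le C\sqrt{q/m'}\,\|\sigma^2Ag'\|_q\le C\Lambda\sqrt{q/m'}\,\big(\|A\|_{\HS}+\sqrt q\,\|A\|\big)\le C\Lambda\sqrt{q/m'} .
$$
The third vector has norm at most $C\Lambda\sqrt q\,(\sum_{i,k}(AF_k)_{ii}^2)^{1/2}$. By the Cauchy--Schwarz inequality, $\sum_{i,k}(AF_k)_{ii}^2\le\sum_i(A^2)_{ii}\sum_k(F_k^2)_{ii}\le16/m'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{coupling}]
{\it Step 1: embedding.} By Skorokhod's theorem, a coordinate $x_i$ can be realized as $\mathsf b(T)$ for a Brownian motion $\mathsf b$ and a stopping time $T$ with $\E T=1$ and $\E T^2\le C\E x_i^4$. For $0\le u<1$ define $v(u)$ by $\E\min(T,v(u))=u$, and put $x_i(u)=\mathsf b(\min(T,v(u)))$. This is a continuous martingale with terminal value $x_i(1)=x_i$. On an extension of the probability space, $dx_i=\sigma_i\,dB_i$ for a Brownian motion $B_i$, where
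$$
\sigma_i(u)^2=\frac{1_{\{T>v(u)\}}}{\P(T>v(u))}.
$$
Thus $\E\sigma_i(u)^2=1$. Since $1-u=\E(T-v(u))_+\le C\,\P(T>v(u))^{1/2}$, we have $\sigma_i(u)^2\le C(1-u)^{-2}$. The variables $\zeta_i(u)=x_i(u)/\sqrt u$ have variance one and are uniformly sub-Gaussian. For $u\le1/2$ this follows from the bound on $\sigma_i$, and for $u\ge1/2$ from Jensen's inequality. We carry out this construction independently for all $i$.

{\it Step 2: the white noise.} Put $\mu_\ell=p\,16^{-\ell}$. In $L^2(p\varrho)$ let $\cH_0$ be spanned by $1_{[-2,2)}$. For $1\le\ell\le p$ let $\cH_\ell$ consist of the step functions of level $\ell$ which are orthogonal to those of level $\ell-1$. All these functions vanish outside $[-2,2)$. Every orthonormal basis $(\psi_k)$ of $\cH_\ell$ satisfies
\begin{equation}\label{basis}
\sum_k\psi_k^2\le1/\mu_\ell .
\end{equation}
Write $A^\circ$ for the matrix $A$ with its diagonal set to zero. On $\cH=\bigoplus_\ell\cH_\ell$ define
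$$
V_u\psi=\big(\sigma(u)\,\psi(H)^\circ\zeta(u),\ (\psi(H)_{ii})_{i\le p}\big)\in\R^p\oplus\R^p ,
$$
and let $O_u$ be the isometry that Lemma \ref{iso} associates with $V_u$. Extend $B$ by independent coordinates to a Brownian motion $\mathbf B=(B,B',B'')$ in $\R^p\oplus\R^p\oplus\cH$. By L\'evy's characterization,
$$
\cW(\psi)=\int_0^1\sqrt{2u}\,\langle O_u\psi,d\mathbf B\rangle
$$
is a white noise on $\cH$. Extend it independently to $L^2(p\varrho)$. This defines the coupling.

The variables $g_i=\int_0^1\sqrt{2u}\,dB_i'$ are standard normal. By It\^o's formula,
\begin{equation}\label{ito}
\widetilde Q(\psi):=\mathbf x^T\psi(H)^\circ\mathbf x+\sqrt2\sum_i\psi(H)_{ii}g_i=\int_0^12\sqrt u\,\langle V_u\psi,d\mathbf B\rangle .
\end{equation}

{\it Step 3: one wavelet.} Let $\psi\in\cH_\ell$, $\ell\ge1$, be a unit vector supported in one cell of level $\ell-1$. Assume that $|\tr1_J(H)-\mu_\ell|\le\eps\mu_\ell$ for the $16$ subcells $J$ of that cell. We claim that
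\begin{equation}\label{wavelet}
\|\widetilde Q(\psi)-\sqrt2\,\cW(\psi)\|_q\le C\eps^{1/12}\sqrt q\qquad(2\le q\le\eps\mu_\ell).
\end{equation}
Put $A=\psi(H)^\circ$ and $\delta=\eps^{1/6}$. Then $\|A\|_{\HS}\le2$ and $\|A\|\le2\mu_\ell^{-1/2}$.

Let $u\le1-\delta$ and $l\le\ell$, and let $\psi'\in\cH_l$ be a unit vector. The $i$th coordinates of $A\zeta(u)$ and $\psi'(H)^\circ\zeta(u)$ are independent of $\sigma_i(u)$. Hence $\E\langle V_u\psi',V_u\psi\rangle=\tr(\psi'\psi)(H)$. This differs from $\langle\psi',\psi\rangle$ by at most
$$
\eps p\int|\psi'\psi|\,d\varrho\le\eps\,\mu_l^{-1/2}(16\mu_\ell)^{1/2}=4\eps\,4^{l-\ell}.
$$
For an orthonormal basis $(\psi_k)$ of $\cH_l$, the matrices $F_k=\psi_k(H)^\circ$ satisfy $\sum_kF_k^2\le4/\mu_l$ by \eqref{basis}. Lemma \ref{chaos} with $\Lambda=C\delta^{-2}$ shows that the vector $(\langle V_u\psi_k,V_u\psi\rangle)_k$ differs from its mean by at most $C\delta^{-2}\sqrt\eps\,4^{l-\ell}$ in $L^q$. Summing over $l$ with the weights $2^{\ell-l}$ gives $\|d(\psi)\|_q\le C\eps^{1/6}$. By Lemma \ref{iso},
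$$
\|(V_u-O_u)\psi\|_q\le C\eps^{1/12}.
$$
The Burkholder--Davis--Gundy inequality for continuous martingales holds with constant $C\sqrt q$ \cite{BY}. So the times $u\le1-\delta$ contribute at most $C\eps^{1/12}\sqrt q$ to \eqref{wavelet}.

The times $u>1-\delta$ contribute $O(\sqrt{q\delta})$ to $\cW(\psi)$ and to the Gaussian term in \eqref{ito}. With $\mathbf x'=\mathbf x(1-\delta)$, their contribution to the remaining term is $(\mathbf x+\mathbf x')^TA(\mathbf x-\mathbf x')$. By decoupling, its $L^q$ norm is at most $C\sqrt q\,\|A(\mathbf x-\mathbf x')\|_q$. The variable $|A(\mathbf x-\mathbf x')|^2$ has mean $\delta\|A\|_{\HS}^2$. By \eqref{HW}, it deviates from this mean in $L^q$ by at most
$$
C\big(\sqrt q\,\|A^2\|_{\HS}+q\|A\|^2\big)\le C\sqrt\eps .
$$
This proves \eqref{wavelet}.

{\it Step 4: one cell.} Let $I$ and $\hat I$ have levels $\ell$ and $\ell-a$, so that $16^{-a}\le\eps$. Then
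$$
1_I=\sum_{l=\ell-a+1}^\ell\psi_l+16^{-a}1_{\hat I},
$$
where $\psi_l\in\cH_l$ has norm at most $4^{l-\ell}\sqrt m$ and is supported in one cell of level $l-1$ inside $\hat I$. Step 3 applies to each normalized $\psi_l$, and the errors add up to at most $C\eps^{1/12}\sqrt{qm}$. By \eqref{HW}, both $\widetilde Q$ and $\cW$ of the last term are $O(\sqrt{q\eps m})$ in $L^q$. Finally,
$$
\mathbf x^TP\mathbf x-\tr P-\widetilde Q(1_I)=\sum_iP_{ii}(x_i^2-1-\sqrt2g_i)\in\cS(\eps m,1),
$$
which is also $O(\sqrt{q\eps m})$ in $L^q$ for $q\le\eps m$.
\end{proof}

\section{Proof of the strong approximation}\label{sec:proof}

\subsection*{The coupling}
We construct the array inductively. Given the past $\cF_j$, $j\ge1$, apply Proposition \ref{coupling} to $\mathbf x_j$ and $H=\widehat W_j$, using new independent randomness, and sample $Z_{j+1,j+1}$ independently. Dividing the white noise by $\sqrt{\beta j}$ gives a white noise $\cW_j$ of intensity $\varrho$. The new column and $\cW_j$ are $\cF_{j+1}$-measurable, and each of them separately is independent of $\cF_j$. Hence the array has the prescribed law, and the $\cW_j$ are independent.

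On an extension of the probability space there is a white noise $\cW$ on $(0,\infty)\times[-2,2]$, of intensity $du\,\varrho(dx)$, with $\cW(1_{(j,j+1]}\otimes f)=\cW_j(f)$. This formula also defines $\cW_0$. Let $U_k(2\cos\varphi)=\sin((k+1)\varphi)/\sin\varphi$ be the orthonormal polynomials of $\varrho$, and put
$$
\xi_k(n)=\sqrt k\,n^{-k/2}\,\cW\big(1_{(0,n]}(u)\,u^{(k-1)/2}\,U_{k-2}(x)\big)\qquad(k\ge2).
$$
Let $\xi_1(n)=\mathsf b(n)/\sqrt n$ for an independent Brownian motion $\mathsf b$. Then \eqref{xi} holds.

Now fix $n$, $\omega_0$ and $t$ satisfying \eqref{range}, and evaluate all quantities of Section \ref{sec:ll} at $\omega=\omega_0$. The Gaussian counterpart of $Y_j$ is
$$
\Gamma_j=\sqrt{2j/\beta}\;\cW_j(w_j).
$$

\begin{proposition}\label{linear}
With probability at least $1-Ce^{-t^2}$, we have $\big|\im\big(u_n+\sum_{j<n}\Gamma_j\big)\big|\le Ct$.
\end{proposition}

\begin{proof}
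Put $X_j=1_{\{j\text{ good}\}}\im(S_j+\Gamma_j)$. By \eqref{rec} and Proposition \ref{ll}, it suffices to show that $|\sum_jX_j|\le Ct$ with the stated probability. Lemma \ref{step} gives, conditionally on $\cF_j$,
\begin{equation}\label{crude}
X_j\in\cS(\kappa_jv_j,b_j),\qquad|\E_jX_j|\le C\sqrt{\kappa_j}\,v_j .
\end{equation}
Summing these bounds over all $j$ would lose a logarithm, so we improve them at the intermediate scales. Define
$$
K_j=\min(m_j/t,\ \theta/s_j),\qquad\eps_j=K_j^{-1/30},\qquad\delta_j=\eps_j^{1/36}.
$$
Call $j$ {\it inner} if $K_j\ge K_*$, where $K_*$ is a large constant. Comparison with an integral in $s$ gives
\begin{equation}\label{sums}
\sum_{j\text{ not inner}}\sqrt{\kappa_j}\,v_j+\sum_{j\text{ inner}}\sqrt{\delta_j}\,v_j\le C .
\end{equation}

{\it Step 1: regular times.} Let $j$ be inner. We write $K,\eps,\delta,s,v,b,w$ without the index $j$, and put $y=2\cos\vartheta$ and $\eta=\theta s$. Then $j\ge n/2$ and $\alpha_j\le CK^{-3/4}$. Since $|z_{j+1}-\sqrt{\tau_j}\,y|\le C\eta$,
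\begin{equation}\label{shape}
|w(x)|\asymp\frac1{n(|x-y|+\eta)},\qquad|w'(x)|\le\frac{C|w(x)|}\eta .
\end{equation}
Choose the level $\ell$ for which $m=j16^{-\ell}$ lies in $(\delta m_j/16,\delta m_j]$. Let $\mathcal I$ be the family of cells of level $\ell$ which meet $[y-\eta/\delta,y+\eta/\delta]$. For $I\in\mathcal I$ let $\hat I\supset I$ be the smallest cell with $\varrho(\hat I)\ge\varrho(I)/\eps$.

The semicircle density has order $\theta$ within distance $c\theta^2$ of $y$, and $\eta/\eps\le\theta^2K^{-1/2}$. So all these cells lie within distance $C\eta/\eps$ of $y$. The family $\mathcal I$ consists of $O(\delta^{-2})$ cells, each of length $\asymp\delta\eta$.

Call $j$ {\it regular} if \eqref{reg} holds, for the matrix $W_j$, on every cell of level $\ell$ that is contained in some $\hat I$. This event belongs to $\cF_j$ and involves $O(\eps^{-2})$ cells. We have $m\ge c\eps K$ and $m/j\le C/K$, so Lemma \ref{regular} applies. As $\eps^5\delta^2\ge K^{-1/5}\ge(t/m_j)^{1/5}$, it gives
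$$
\P(j\text{ is not regular})\le C\frac{m_j}t\exp\big(-ct^2(m_j/t)^{9/5}\big)\le C\frac t{m_j}\,e^{-t^2}
$$
if $K_*$ is large. Since $\sum_jv_jt/m_j\le C$, Markov's inequality yields
\begin{equation}\label{irregular}
\P\Big(\sum_{j\text{ inner, not regular}}v_j>1\Big)\le Ce^{-t^2}.
\end{equation}

{\it Step 2: the noise.} Let $j$ be inner, regular and good, and condition on $\cF_j$. We claim that
\begin{equation}\label{YG}
Y_j-\Gamma_j\in\cS(\delta v,b/\eps).
\end{equation}
On each $I\in\mathcal I$ let $\widetilde w$ equal the value of $w$ at the midpoint of $I$. Put $\widetilde w=0$ on the complement $F$ of these cells. By \eqref{shape}, $|w-\widetilde w|\le C\delta|w|$ outside $F$. Since $\varrho(x)\le C(\theta+|x-y|^{1/2})$,
$$
j\int_F|w|^2d\varrho\le Cv\big(\delta+\sqrt{\delta s/\theta}\big)\le C\delta v .
$$
We have $w=(1+O(b))G/(n\omega_0)$. By \eqref{ward}, $\tr_j|w|^2$ and $j\int|w|^2d\varrho$ therefore differ by $O(\alpha_jv)$. By regularity, their parts outside $F$ differ by $O(\delta v)$. Subtracting gives $\tr_j(|w|^21_F)\le C\delta v$. Consequently $Q_j(w-\widetilde w)$ and $\sqrt j\,\cW_j(w-\widetilde w)$ belong to $\cS(\delta v,b)$. So does $Z_{j+1,j+1}/\sqrt n$, because $1/n=sv\le\delta v$.

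Passing from $W_j$ to $\widehat W_j$ multiplies all quantities in \eqref{reg} by $\beta$, so Proposition \ref{coupling} applies to each $I\in\mathcal I$. For $2\le q\le\eps m$ it gives
$$
\big\|Q_j(\widetilde w)-\sqrt{2j/\beta}\,\cW_j(\widetilde w)\big\|_q\le C\delta^{-2}b\,\eps^{1/12}\sqrt{qm_j}=C\delta\sqrt{qv}.
$$
For $q>\eps m\ge c\eps^2m_j$ we have $\sqrt{qv}\le Cqb/\eps$, and it is enough to use $Y_j,\Gamma_j\in\cS(v,b)$. This proves \eqref{YG}. We note that
\begin{equation}\label{bprime}
(b/\eps)^2=\frac v{\eps^2m_j}\le\delta v,\qquad b/\eps\le\frac1{\eps m_j}\le\frac1t .
\end{equation}

{\it Step 3: the nonlinear terms.} We keep the assumptions of Step 2. Distinguishing the cases $|\widetilde Y_j|\le1/2$ and $|\widetilde Y_j|>1/2$ gives
$$
|\im(J_j+Y_j)|\le C|a_jY_j|+C\min(|Y_j|^2,|Y_j|),\qquad
\big|\im\big(J_j+\widetilde Y_j+\tfrac12\widetilde Y_j^2\big)\big|\le C|Y_j|^3 .
$$
The minimum belongs to $\cS(0,b)$: use $v\le b$, and bound it by $|Y_j|^2$ for $q\le1/b$ and by $|Y_j|$ for $q>1/b$. Also $|a_j|\le C\alpha_j\le C\delta$ and $|S_j-J_j|\le Cv$. Together with \eqref{YG} this shows that $X_j\in\cS(\delta v,b/\eps)$.

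For the mean we use the second formula in \eqref{ward}. It gives
$$
|\tr_jw^2|+|\E_j\Gamma_j^2|\le C(s/\theta+\alpha_j)v\le C\delta v .
$$
By \eqref{YG} and \eqref{bprime}, $|\E_jY_j^2|\le C\sqrt\delta\,v$. The terms $\E_j|Y_j|^3\le Cv^{3/2}$, $\tr_j|w|^3\le Cbv$ and $1/n$ are all $O(\delta v)$. Since $\E_j\widetilde Y_j=\E_j\Gamma_j=0$, we have shown that at inner regular times
\begin{equation}\label{fine}
X_j\in\cS(\delta_jv_j,b_j/\eps_j),\qquad|\E_jX_j|\le C\sqrt{\delta_j}\,v_j .
\end{equation}

{\it Step 4: summation.} Use \eqref{fine} at inner regular times and \eqref{crude} at all other times. By \eqref{sums} and \eqref{irregular}, the variance parameters and the absolute conditional means have bounded sums, outside an event of probability $Ce^{-t^2}$. By \eqref{rel} and \eqref{bprime}, Lemma \ref{bern} applies with $V=C$ and $b=1/t$. It gives $|\sum_jX_j|\le Ct$ with probability at least $1-Ce^{-t^2}$.
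\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
First let $y=2\cos\vartheta$ and $1\le t\le c_1\nu_n(y)$. Define $r$ by $r^2-1=t/(c_1n\sin^2\vartheta)$, so that \eqref{range} holds for $\omega_0=re^{i\vartheta}$. The point $z=\omega_0+1/\omega_0$ satisfies $|z-y|\le C\im z$ and $n\theta\im z\asymp t$. By \eqref{pleijel} and Propositions \ref{ll} and \ref{linear},
\begin{equation}\label{almost}
\P\Big(\Big|\pi D_n(y)+\im\sum_{j<n}\Gamma_j\Big|>Ct\Big)\le Ce^{-t^2}.
\end{equation}

It remains to identify the Gaussian sum. Let $w_j^0$ be defined like $w_j$, with $z_j$ in place of $z_{j+1}$. Replacing $w_j$ by $w_j^0$ changes $\sum_j\Gamma_j$ by a centered Gaussian of variance at most $C\sum_jb_j^2v_j\le C$. The generating function $(\zeta+\zeta^{-1}-x)^{-1}=\sum_{k\ge0}U_k(x)\zeta^{-k-1}$ gives
$$
\sqrt j\,w_j^0=\sum_{k\ge2}j^{(k-1)/2}\,n^{-k/2}\,\omega_0^{-k}\,U_{k-2}\qquad\text{in }L^2(\varrho).
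$$
Hence $\sum_{j<n}\sqrt j\,\cW_j(w_j^0)-\sum_{k\ge2}\xi_k(n)\omega_0^{-k}/\sqrt k$ is a centered Gaussian of variance
$$
\sum_{k\ge2}\frac{r^{-2k}}{n^k}\int_0^n\big(u^{(k-1)/2}-\lfloor u\rfloor^{(k-1)/2}\big)^2du\le\sum_{k\ge2}\frac{r^{-2k}}n\le\frac1{n(r^2-1)}\le1 .
$$
Here the integral over $[j,j+1]$ was bounded by $(j+1)^{k-1}-j^{k-1}$. Adding the term $k=1$, we conclude that $-\pi^{-1}\im\sum_j\Gamma_j$ differs from
$$
\frac1\pi\sqrt{\frac2\beta}\,\sum_{k\ge1}\frac{\xi_k(n)}{\sqrt k}\,r^{-k}\sin k\vartheta
$$
by a centered Gaussian of bounded variance. Since $\log r\asymp t/(n\sin^2\vartheta)$, \eqref{scale} shows that the same is true with $X_n(y,t)$ in place of this series. Now \eqref{kmt} follows from \eqref{almost}.

Next let $t\ge1$ and $t>c_1\nu_n(y)$. Then $X_n(y,t)$ has bounded variance by \eqref{var}, so we only have to bound $D_n(y)$. If $t\ge c_1n$, then $|D_n(y)|\le n\le Ct$. Otherwise, for $y\ge0$, choose $y'\in[0,y)$ with $c_1\nu_n(y')=t$. Then $n\varrho([y',\infty))\le Ct$. By the first case, $N_n(y)\le N_n(y')\le Ct$ with probability at least $1-Ce^{-t^2}$, and on this event $|D_n(y)|\le Ct$. For $y<0$ apply the same argument to $n-N_n(y)$.
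\end{proof}

\section{Further random matrix ensembles}

The symmetry class entered the proof only through the number $\beta$ of real components of an entry. In particular, the results hold for the quaternion self-dual Wigner matrices that are mentioned as unstudied at the end of \cite{DE2}, and no interlacing formula is needed.

On the other hand, Condition {\bf(SG)} is stronger than the tail conditions in \cite{DE2} and \cite{BLZ}, whose results for heavier tails are not contained in ours. For an approximation at all scales this restriction cannot be removed.

\begin{theorem}
Let the entries $Z_{ij}$, $i\le j$, be independent and centered. Suppose that the off-diagonal entries are distributed as $Z$ and the diagonal entries as $Z'$, with $\E|Z|^2=1$ and $\E Z'^2<\infty$. If \eqref{kmt} holds with some constant $C$ for all $n$, $y$ and $t\ge1$, then $Z$ and $Z'$ are sub-Gaussian.
\end{theorem}

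\begin{proof}
Constants may now depend on the one in \eqref{kmt}. At $y=\pm2$, that estimate gives
\begin{equation}\label{nec}
\P(N_n(2)\ge n/3)+\P(N_n(-2)\le2n/3)\le Ce^{-cn^2}.
\end{equation}
Let $n$ be even and large. Let $A$ keep the entries of $W_n$ in the positions $(2a-1,2a)$ and $(2a,2a-1)$, and vanish elsewhere. The matrix $W_n-A$ is independent of $A$, and $\|W_n-A\|_{\HS}^2\le4n$ with probability at least $1/2$. If all $|Z_{2a-1,2a}|$ are at least $10\sqrt n$, then $A$ has $n/2$ eigenvalues in $[10,\infty)$. On the intersection of these two events, the Hoffman--Wielandt inequality gives $N_n(2)\ge n/2-n/16$. By \eqref{nec},
$$
\P(|Z|\ge10\sqrt n)^{n/2}\le2Ce^{-cn^2},
$$
so $Z$ is sub-Gaussian. Taking for $A$ the diagonal of $W_n$ gives $\P(\pm Z'\ge10\sqrt n)^n\le2Ce^{-cn^2}$ in the same way.
\end{proof}

We leave open the optimal form of \eqref{kmt} for heavier tails. We also do not know whether the factor $n$ in the uniform bound of Theorem \ref{two} can be removed.

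\begin{thebibliography}{99}

\bibitem{BY} M.~T. Barlow and M.~Yor, \emph{Semi-martingale inequalities via the Garsia--Rodemich--Rumsey lemma, and applications to local times}, J. Funct. Anal. \textbf{49} (1982).

\bibitem{Bor} A.~Borodin, \emph{CLT for spectra of submatrices of Wigner random matrices}, Mosc. Math. J. \textbf{14} (2014).

\bibitem{Bou} P.~Bourgade, \emph{Extreme gaps between eigenvalues of Wigner matrices}, J. Eur. Math. Soc. \textbf{24} (2022).

\bibitem{BLZ} P.~Bourgade, P.~Lopatto and O.~Zeitouni, \emph{Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices}, arXiv:2312.13335.

\bibitem{BM} P.~Bourgade and K.~Mody, \emph{Gaussian fluctuations of the determinant of Wigner matrices}, Electron. J. Probab. \textbf{24} (2019).

\bibitem{BMP} P.~Bourgade, K.~Mody and M.~Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. \textbf{390} (2022).

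\bibitem{CMS} C.~Cacciapuoti, A.~Maltsev and B.~Schlein, \emph{Bounds for the Stieltjes transform and the density of states of Wigner matrices}, Probab. Theory Related Fields \textbf{163} (2015).

\bibitem{DV} S.~Dallaporta and V.~Vu, \emph{A note on the central limit theorem for the eigenvalue counting function of Wigner matrices}, Electron. Commun. Probab. \textbf{16} (2011).

\bibitem{dlPG} V.~H. de la Pe\~na and E.~Gin\'e, \emph{Decoupling: From Dependence to Independence}, Springer, 1999.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{DE1} H.~D\"oring and P.~Eichelsbacher, \emph{Moderate deviations for the eigenvalue counting function of Wigner matrices}, arXiv:1104.0221.

\bibitem{DE2} H.~D\"oring and P.~Eichelsbacher, \emph{Edge fluctuations of eigenvalues of Wigner matrices}, arXiv:1203.2115.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer and A.~Zhai, \emph{The CLT in high dimensions: quantitative bounds via martingale embedding}, Ann. Probab. \textbf{48} (2020).

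\bibitem{ESY} L.~Erd\H os, B.~Schlein and H.-T. Yau, \emph{Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices}, Ann. Probab. \textbf{37} (2009).

\bibitem{EYY} L.~Erd\H os, H.-T. Yau and J.~Yin, \emph{Rigidity of eigenvalues of generalized Wigner matrices}, Adv. Math. \textbf{229} (2012).

\bibitem{FR} P.~J. Forrester and E.~M. Rains, \emph{Interrelationships between orthogonal, unitary and symplectic matrix ensembles}, in: Random Matrix Models and Their Applications, MSRI Publ. \textbf{40}, Cambridge Univ. Press, 2001.

\bibitem{Gus} J.~Gustavsson, \emph{Gaussian fluctuations of eigenvalues in the GUE}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{41} (2005).

\bibitem{HL} J.~Huang and B.~Landon, \emph{Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials}, Probab. Theory Related Fields \textbf{175} (2019).

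\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady, \emph{An approximation of partial sums of independent RV's, and the sample DF. I}, Z. Wahrsch. Verw. Gebiete \textbf{32} (1975).

\bibitem{LP} G.~Lambert and E.~Paquette, \emph{Strong approximation of Gaussian $\beta$ ensemble characteristic polynomials: the hyperbolic regime}, Ann. Appl. Probab. \textbf{33} (2023).

\bibitem{LS} B.~Landon and P.~Sosoe, \emph{Applications of mesoscopic CLTs in random matrix theory}, Ann. Appl. Probab. \textbf{30} (2020).

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{MNSV} S.~N. Majumdar, C.~Nadal, A.~Scardicchio and P.~Vivo, \emph{Index distribution of Gaussian random matrices}, Phys. Rev. Lett. \textbf{103} (2009).

\bibitem{OR} S.~O'Rourke, \emph{Gaussian fluctuations of eigenvalues in Wigner random matrices}, J. Stat. Phys. \textbf{138} (2010).

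\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-Gaussian concentration}, Electron. Commun. Probab. \textbf{18} (2013).

\bibitem{SW} P.~von Soosten and S.~Warzel, \emph{Random characteristics for Wigner matrices}, Electron. Commun. Probab. \textbf{24} (2019).

\bibitem{TV1} T.~Tao and V.~Vu, \emph{Random matrices: universality of local eigenvalue statistics}, Acta Math. \textbf{206} (2011).

\bibitem{TV2} T.~Tao and V.~Vu, \emph{Random matrices: sharp concentration of eigenvalues}, Random Matrices Theory Appl. \textbf{2} (2013).

\end{thebibliography}

\end{document}
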